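# Discriminative vs. Generative Classifiers with Many Classes: Equivalence and Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative linear classifiers are believed to use data more efficiently than logistic regression, which ignores the distribution of the inputs. The theory behind this belief treats the number of classes $K$ as a constant. We prove that when $K$ is large, logistic regression *becomes* the generative classifier. Consider $K$ Gaussian classes in dimension $n$, with unknown common covariance $\Sigma$, centers drawn from $\mathcal N(0,\Gamma)$ where $\Gamma\preceq O(1)\Sigma$, and $s\ge2$ examples per class. Let
$$\mathcal I=\tfrac12\log\det(I+\Sigma^{-1}\Gamma)+\tfrac n2\log\tfrac{s}{s-1}.$$
If $\mathcal I\le(1-\epsilon)\log K$, every approximate minimizer of the unregularized logistic loss has the log-odds of linear discriminant analysis, up to $K^{-c}$, on almost all pairs of classes. For diagonal $\Sigma$ it has those of naïve Bayes. The result is uniform in $n$ and $s$, it allows more parameters than examples, and its threshold is sharp. For arbitrary bounded centers, we show that Efron's efficiency gap closes: the squared distance between the two classifiers is $O(1/K)$ times the estimation error of the generative one. Finally, we derive limiting learning curves that exhibit the "two regimes" phenomenon, with the change of regime at $n/(2\log K)$ examples per class.

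## 1. Introduction

A linear classifier on fixed features can be fitted discriminatively, by logistic regression, or generatively, by naïve Bayes or linear discriminant analysis (LDA). Efron (1975) showed that for two Gaussian classes the discriminative fit loses a constant factor in efficiency. Ng & Jordan (2001) argued that in high dimension there are two regimes, with naïve Bayes ahead on small samples and logistic regression ahead on large ones. Motivated by the linear evaluation of pre-trained models, Zheng et al. (2023) extended this comparison to several classes and to the logistic loss. Their sufficient sample sizes are $O(\log n)$ for naïve Bayes at fixed $K$, and $O(K^3n)$ for logistic regression.

These bounds compare each classifier with its own limit. They do not say how the two fitted classifiers differ on the same data, or when one overtakes the other. They also suggest that additional classes make matters worse for logistic regression.

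In Section 3, we show that additional classes remove the difference between the two approaches. Once $\log K$ exceeds an explicit mutual information, logistic regression reproduces the generative classifier fitted to the *same sample*. It recovers the within-class covariance, which it never models, and it inherits the sampling noise and even the bias of the generative fit. This can happen with two examples per class, when both classifiers are far from their asymptotic versions.

In Section 4, we use the equivalence to locate the boundary between the two regimes in a high-dimensional model, including the leading constant. We then discuss the scope of the assumptions. The proofs are in the appendices.

## 2. Preliminaries

The training set $(x_i,y_i)_{i\le m}$ contains $s$ examples from each of $K$ classes, so $m=Ks$. We write $L=\log K$, and $a_k\in\mathbb R^n$ for the sample mean of class $k$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. Except in Proposition 3.1, $s\ge2$ and the inputs are independent given the centers $\mu_k$, with $x_i\sim\mathcal N(\mu_{y_i},\Sigma)$ and $\Sigma\succ0$.

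### 2.1. Discriminative vs. Generative Classifiers

A hypothesis $h=(h_1,\dots,h_K)$ consists of affine functions $h_k(x)=\langle w_k,x\rangle+b_k$. No bound is placed on the parameters. Its posterior is $p_h(k|x)=e^{h_k(x)}/\sum_le^{h_l(x)}$. Logistic regression minimizes
$$\hat R(h)=-\frac1m\sum_i\log p_h(y_i|x_i).$$
The infimum $\hat R^*$ need not be attained.

The generative classifiers have the form
$$h^S_k(x)=a_k^\top S^{-1}x-\tfrac12a_k^\top S^{-1}a_k .$$
Let $\hat\Sigma=\frac1m\sum_i(x_i-a_{y_i})(x_i-a_{y_i})^\top$ be the maximum likelihood covariance. LDA uses $S=\hat\Sigma$, and naïve Bayes $h_{NB}$ uses $S=\operatorname{diag}\hat\Sigma$. We write $h_{Gen}$ for LDA or, when $\Sigma$ is diagonal, for either classifier. We write $h^*$ for the rule with $S=S_*:=(1-1/s)\Sigma$, and $h_{Bayes}$ for the rule built from the true $\mu_k$ and $\Sigma$.

### 2.2. Distance between Classifiers

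Adding one affine function to every $h_k$ does not change the posterior, so we compare log-odds.

**Definition 2.1 (Log-odds distance).** For $v(x)=\langle w,x\rangle+b$, let $\|v\|_\Sigma^2=w^\top\Sigma w+b^2$. Define
$$d(h,h')=\frac1{K^2}\sum_{k,l}\min\big\{1,\ \|(h_k-h_l)-(h'_k-h'_l)\|_\Sigma^2\big\}.$$

The square root of $d$ satisfies the triangle inequality. Since $d$ compares parameters, it controls predictions on new inputs.

## 3. Theory

Section 3.1 states the equivalence. Section 3.2 presents the identity behind it and the three estimates from which the main theorem follows.

### 3.1. On Many-Class Discriminative vs. Generative Linear Classifiers

**Random centers.** We first consider classes drawn from a common population.

**Assumption 3.1.** The centers $\mu_k$ are i.i.d. $\mathcal N(0,\Gamma)$, where $0\preceq\Gamma\preceq\kappa\Sigma$ for a constant $\kappa$.

**Definition 3.1.** The mutual information between a training input and the sample mean of its class is
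$$\mathcal I=\tfrac12\log\det(I+\Sigma^{-1}\Gamma)+\tfrac n2\log\tfrac s{s-1}.$$

The first term measures the signal. The second, roughly $n/(2s)$, measures how much an input resembles its class mean merely because it was averaged into it.

**Theorem 3.1 (Equivalence and its threshold, proof in Appendix C.1).** *For every $\kappa$ and $\epsilon\in(0,1)$ there are $c,C,K_0>0$ with the following property. Suppose that Assumption 3.1 holds and $K\ge K_0$, with $n\ge1$ and $s\ge2$ arbitrary. Then, with probability at least $1-K^{-c}$:*

*(a) If $\mathcal I\le(1-\epsilon)\log K$, then $\hat R^*$ and $\hat R(h^*)$ are both within $K^{-c}$ of $\log K-\mathcal I$, and every hypothesis $h$ satisfies*
$$d(h,h_{Gen})\le C(\log K)^3\big(\hat R(h)-\hat R^*\big)+K^{-c}.\tag{1}$$
*The same holds with $h^*$ in place of $h_{Gen}$.*

*(b) If $\mathcal I\ge(1+\epsilon)\log K$, there are hypotheses $h,h'$ with $\hat R(h),\hat R(h')\le K^{-c}$ and $d(h,h')\ge1/2$. In particular, (1) fails.*

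Outside the critical window, logistic regression therefore either fits almost all training labels or coincides with the generative classifier. Inequality (1) does not depend on the optimizer. It covers minimization over any class containing $h^*$, such as the norm-bounded class of Zheng et al. (2023) with large enough radii.

Three cases illustrate part (a).

- For fixed $n$ and $K\to\infty$, two examples per class suffice.
- If the signal term is $o(\log K)$ and $n\gg\log K$, the threshold is $s\sim n/(2\log K)$. Logistic regression then has about $2\log K$ parameters per example.
- Because $h^*$ uses $(1-1/s)\Sigma$, the fitted log-odds are $s/(s-1)$ times those of the plug-in rule with the true $\Sigma$. Logistic regression thus inherits the Neyman–Scott (1948) bias of $\hat\Sigma$ without estimating a covariance.

**Arbitrary centers.** With more examples per class, no prior is needed, and we obtain an explicit rate.

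**Assumption 3.2.** The centers are deterministic, $|\Sigma^{-1/2}\mu_k|\le\Delta$ for all $k$, and $s\ge n+\log K$.

**Theorem 3.2 (Efron's gap closes, proof in Appendix C.2).** *Suppose that Assumption 3.2 holds. There is $C=C(\Delta)$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta-C/K$, the logistic loss has a minimizer $h_{Dis}$ and*
$$d(h_{Dis},h_{Gen})\le\frac{C}{\delta K}\,d(h_{Gen},h_{Bayes}).$$
*Consequently, $d(h_{Dis},h_{Bayes})/d(h_{Gen},h_{Bayes})\to1$ in probability as $K\to\infty$, uniformly in $n$, $s$ and the centers.*

**Discrete inputs.** The phenomenon also occurs for discrete naïve Bayes. Our statement here is weaker: it concerns the training inputs, and it is intended for fixed $n$ and $s$.

**Proposition 3.1 (Proof in Appendix C.3).** *Let each class have an arbitrary product distribution on $\{0,1\}^n$, and let $p_{NB}$ be the unsmoothed naïve Bayes posterior. There is a random variable $\eta\ge0$ with $\mathbb E\eta\le2^{ns}(1+L+n\log s)/\sqrt K$ such that every $h$ satisfies*
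$$\frac1m\sum_{i,k}\Big(\sqrt{p_h(k|x_i)}-\sqrt{p_{NB}(k|x_i)}\Big)^2\le\hat R(h)-\hat R^*+\eta .$$

### 3.2. Conditioning on the Class Means

The following identity explains why $h^*$ is the right reference point.

**Lemma 3.1.** *Given $a_1,\dots,a_K$, each $x_i$ has law $\mathcal N(a_{y_i},S_*)$. Hence $h^*$ minimizes $\mathbb E[\hat R(h)\mid a_1,\dots,a_K]$.*

*Proof.* The residual $x_i-a_{y_i}$ is independent of the sample means and has law $\mathcal N(0,S_*)$. The conditional expectation of $\hat R$ is therefore the population logistic risk of a Gaussian mixture whose posterior is $p_{h^*}$. ∎

A standard M-estimation argument cannot turn this into Theorem 3.1. There may be more parameters than examples, and atypical classes may be separable, in which case their weights diverge. We use three estimates instead. Each assumes the hypotheses of Theorem 3.1(a) and holds with probability at least $1-K^{-c}$.

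**Proposition 3.2 (Risk of $h^*$, proof in Appendix B.1).** $\hat R(h^*)\le L-\mathcal I+K^{-c}$.

**Proposition 3.3 (Global lower bound, proof in Appendix B.2).** *Every $h$ satisfies $\hat R(h)\ge L-\mathcal I-K^{-c}$.*

The proof assigns the training inputs fractionally to the classes so that the class means are approximately reproduced. An unbounded $h$ could exploit any error in this assignment. We therefore aim at slightly dilated means, and the slack from the dilation pays for the error at every scale of $h$.

For the third estimate, write $p_k(x)=p_{h^*}(k|x)$. For a hypothesis $u$, let
$$\mathcal E(u)=\frac1m\sum_i\sum_{k,l}p_k(x_i)p_l(x_i)\min\{1,(u_k-u_l)(x_i)^2\}.$$
This compares two classes only at training inputs where both are plausible.

**Proposition 3.4 (Rigidity, proof in Appendix B.3).** *Every $h$ satisfies $d(h,h^*)\le CL^3\,\mathcal E(h-h^*)+K^{-c}$.*

Here we restrict to a random subset of $K^{1-\epsilon/2}$ classes. The subset is small enough for uniform convergence, yet its mixture still approximates the distribution of the inputs. The Gaussian Poincaré inequality then turns local agreement into global agreement.

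## 4. Implications

### 4.1. On the "Two Regimes" Phenomenon

We measure performance by the error on a random two-way task,
$$\operatorname{Err}(h)=\frac1{K(K-1)}\sum_{k\ne l}\mathbb P_{x\sim\mathcal N(\mu_k,\Sigma)}\big(h_k(x)\le h_l(x)\big).$$

Fix $\tau>0$ and $\varrho\in(0,1)$. The first $n_0=2\lceil\sqrt L\rceil$ features are informative. Their centers are i.i.d. $\mathcal N(0,\tau^2)$, and their noise consists of independent pairs with unit variances and correlation $\varrho$. The other $n-n_0$ features are independent $\mathcal N(0,\sigma^2)$ noise. Let $h_\lambda$ minimize $\hat R(h)+\frac\lambda2\sum_k|w_k|^2$.

**Theorem 4.1 (Limiting learning curves, proof in Appendix D).** *Let $K\to\infty$ with $n/\log K\to\infty$. There are numbers $\sigma_K\ge1$ such that the following hold for $\sigma\ge\sigma_K$, every fixed $t>0$, and $s=\lceil tn/(2\log K)\rceil$.*

1. *For every $t$, $\ \mathbb E\operatorname{Err}(h_{NB})\to\Phi(-\tau^2\sqrt t)$.*
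2. *If $t<1$, then $\mathbb E\inf_{\lambda>0}\operatorname{Err}(h_\lambda)\to1/2$.*
3. *If $t>1$ and $0<\lambda\le K^{-2}$, then $\mathbb E\operatorname{Err}(h_\lambda)\to\Phi\big(-\tau^2\sqrt t/(1-\varrho^2)\big)$.*

Below $n/(2\log K)$ examples per class, naïve Bayes wins even against an oracle choice of $\lambda$. Above this size, logistic regression jumps to the learning curve of LDA, exploits the correlations, and wins. The change occurs before either classifier has approached its asymptotic error. Bounds on the time needed to approach that error, including the worst-case $\Omega(Kn)$ bound quoted by Zheng et al. (2023), therefore do not locate it.

### 4.2. Analyzing the Assumptions

The equivalence concerns overlapping classes. Under the hypotheses of Theorems 3.1(a) and 3.2, a typical input has many plausible labels, and even the Bayes rule has low top-1 accuracy among all $K$ classes. The relevant outputs are log-odds, rankings and few-way decisions, which can be accurate, as Theorem 4.1 shows. Under Assumption 3.1, part (b) shows that this restriction is necessary for (1).

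Theorems 3.1 and 3.2 allow any $\Sigma$, however ill-conditioned. In contrast, item 2 of Theorem 4.1 relies on unstandardized features, and we do not quantify $\sigma_K$. We assume balanced classes and have not optimized $c$ or $K_0$. Whether the equivalence is visible on deep representations at practical values of $K$ is not tested here.

## 5. Related Work

### 5.1. Discriminative vs. Generative Learning

Bull & Donner (1987) extended Efron's efficiency calculation to a fixed number of groups, with fixed dimension and $s\to\infty$. Ng & Jordan (2001) and Zheng et al. (2023) bounded the two sample complexities separately. Ng (2004) showed that irrelevant features hurt rotation-invariant methods, which is the obstruction used in item 2 of Theorem 4.1.

The closest idea is due to Owen (2007). In binary logistic regression with an infinitely large background class, the rare class enters only through its mean, and a Gaussian background gives a slope of LDA type. Applied one class against the rest in our model, this gives the metric $(\Sigma+\Gamma)^{-1}$. The joint softmax fit instead finds the within-class metric $S_*^{-1}$. To our knowledge, this equivalence and its threshold have not been established before.

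### 5.2. High-Dimensional Multiclass Classification

Candès & Sur (2020) located the existence threshold of the binary maximum likelihood estimator. Precise asymptotics for fixed $K$ appear in Thrampoulidis et al. (2020), Loureiro et al. (2021) and Tan & Bellec (2023). For many classes, Abramovich & Pensky (2019) study separation and feature selection, Wu & Sahai (2023) study minimum-norm interpolation, and Tsiolis et al. (2026) study stochastic gradient descent. Our auxiliary Lemma D.1 is a version of the sparse-label capacity calculation of Gardner (1988).

### 5.3. Entropic Transport and Soft Covering

The dual of logistic regression maximizes entropy over martingale couplings between the class means and the inputs. This is an empirical martingale Schrödinger bridge (Nutz & Wiesel, 2024; Backhoff et al., 2026). Kato & Wang (2026) treat the Gaussian case of a related problem. We claim no novelty for the Gaussian form of the population coupling. Our contribution is its stability under sampling, up to the information threshold. Lemma A.2 is a Gaussian instance of soft covering (Wyner, 1975; Han & Verdú, 1993), and Theorem 3.1(b) is a random coding argument.

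## 6. Conclusion

With enough overlapping Gaussian classes, discriminative and generative training return the same linear classifier. For Gaussian centers, the required number of classes is $e^{(1+o(1))\mathcal I}$. The equivalence closes Efron's efficiency gap and yields a sharp instance of the two regimes. The critical window and non-Gaussian features remain open.

## Appendix A. Notations and Tools

Let $\gamma=\mathcal N(0,I)$ and $\tilde x=(1,x)$. We identify an affine function $v$ with its coefficient vector $(b,w)$, and put $\|v\|^2=b^2+|w|^2$. For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C>0$ may change from line to line.

Besides Gaussian concentration, the Gaussian Poincaré inequality and Anderson's inequality, we use the following results.

**(T1) VC inequality** (Vershynin, 2018, §8.3). Let $\zeta_1,\dots,\zeta_N$ be independent, and let $V$ be a $D$-dimensional vector space of functions. Then
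$$\mathbb E\sup_{v\in V,\,t}\Big|\frac1N\sum_i\big(\mathbf 1\{|v(\zeta_i)|>t\}-\mathbb P(|v(\zeta_i)|>t)\big)\Big|\le C\sqrt{D/N}.$$
The symmetrization proof does not require identical distributions. Integrating over $t$ gives the same bound for the functions $\min\{1,v^2\}$.

**(T2) Bernstein's inequality** (Pinelis, 1994). Independent centered Euclidean vectors with $|\xi_l|\le b$ and $\sum_l\mathbb E|\xi_l|^2\le v$ satisfy $\mathbb P(|\sum_l\xi_l|\ge u)\le2\exp(-u^2/(2v+2bu/3))$.

**(T3) Hypercontractivity** (Nelson, 1973). Let $(g_j,g'_j)$ be independent pairs of jointly Gaussian standard variables, with squared correlations at most $1/(q-1)$, where $q\ge2$. Then $\|\mathbb E[f(g')\mid g]\|_q\le\|f(g')\|_2$.

**(T4) Escape through a mesh** (Gordon, 1988). Let $G$ be a standard Gaussian matrix with $N$ rows. Let $\mathcal A$ be a closed set of unit vectors with Gaussian width $w=\mathbb E\sup_{\alpha\in\mathcal A}\langle\alpha,\xi\rangle$. Then $\min_{\mathcal A}|G\alpha|\ge\sqrt{N-1}-w-u$ with probability at least $1-e^{-u^2/2}$.

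**(T5) Covariance estimation** (Vershynin, 2018, §4.6). The Wishart matrix $\hat\Sigma$ is independent of the centers and sample means. With probability at least $1-2e^{-u}$,
$$(1-\chi)S_*\preceq\hat\Sigma\preceq(1+\chi)S_*,\qquad \chi=C\Big(\sqrt{\tfrac{n+u}m}+\tfrac{n+u}m\Big).$$
The same inequalities then hold between the diagonal parts.

We also need an elementary small-ball bound. For affine $v\ne0$,
$$\gamma\big(|v|>\|v\|/3\big)\ge1/2.\tag{2}$$
If $|b|\ge|w|$, this follows from symmetry. Otherwise it follows from $\gamma(|v|\le|w|/2)\le0.4$.

**Lemma A.1.** *For any $h,h'$,*
$$\frac1m\sum_{i,k}\Big(\sqrt{p_h(k|x_i)}-\sqrt{p_{h'}(k|x_i)}\Big)^2\le\hat R(h)+\hat R(h')-2\hat R^*.$$
*For $h'=h^*$, the left side is at least $\mathcal E(h-h^*)/28$.*

*Proof.* Direct calculation gives
$$\hat R(h)+\hat R(h')-2\hat R\big(\tfrac{h+h'}2\big)=-\frac2m\sum_i\log\sum_k\sqrt{p_h(k|x_i)p_{h'}(k|x_i)}.$$
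The first claim follows from $-\log z\ge1-z$.

For the second, let $u=h-h^*$ and write $p_h(k|x)=p_k(x)e^{u_k(x)-f(x)}$. The summand at $x$ is
$$\sum_kp_k(e^{(u_k-f)/2}-1)^2\ge\tfrac17\sum_kp_k\min\{1,(u_k-f)^2\}.$$
Now use $\min\{1,(z-z')^2\}\le2\min\{1,z^2\}+2\min\{1,z'^2\}$. ∎

For a diagonal matrix $0\preceq A\prec I$, *channel $A$* draws $a\sim\mathcal N(0,A)$ and then $x\sim\mathcal N(a,I-A)$. Its output has law $\gamma$. Let $\rho_A(a,\cdot)$ be the density of $\mathcal N(a,I-A)$ with respect to $\gamma$, and let $\mathcal I(A)=-\frac12\log\det(I-A)$. Note that $\mathbb E_a\rho_A(a,x)=1$ for every $x$, and that $\operatorname{tr}A\le2\mathcal I(A)$.

**Lemma A.2.** *Under channel $A$, the variable $\log\rho_A(a,x)$ has mean $\mathcal I(A)$ and variance $\operatorname{tr}A$, and*
$$\mathbb E\rho_A^t\le e^{(t+t^2)\mathcal I(A)}\qquad(|t|\le1).\tag{3}$$
*Suppose that $\mathcal I(A)\le(1-7\epsilon/8)L$, and put $T=K^{1-3\epsilon/4}$. Then $\mathbb P(\rho_A>T)\le K^{-\epsilon^2/256}$. Moreover, $M\ge K^{1-\epsilon/2}$ independent inputs satisfy*
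$$\mathbb E\int\Big|\frac1M\sum_{k\le M}\rho_A(a_k,x)-1\Big|\,d\gamma(x)\le3K^{-\epsilon^2/256}.\tag{4}$$

*Proof.* With $z=(I-A)^{-1/2}(x-a)$, we have $\log\rho_A=\mathcal I(A)+\frac12\sum_j(x_j-z_j)(x_j+z_j)$. The two factors in each product are independent Gaussians. So $\log\rho_A-\mathcal I(A)$ is distributed as $\sum_j\sqrt{A_{jj}}\,g_jg_j'$, with independent standard $g_j,g'_j$.

This gives the mean and the variance. Its moment generating function is $\prod_j(1-t^2A_{jj})^{-1/2}$, which is at most $e^{t^2\mathcal I(A)}$ by convexity of $-\log(1-r)$. This proves (3), and Markov's inequality with $t=\epsilon/16$ gives the tail bound.

For (4), split $\rho_A$ according to whether it exceeds $T$. The upper part, once centered, contributes at most $2\mathbb P(\rho_A>T)$. At each $x$, the lower part has variance at most $T$, so it contributes at most $\sqrt{T/M}\le K^{-\epsilon/8}$. ∎

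## Appendix B. Proofs of Section 3.2

Constants here depend only on $\kappa$ and $\epsilon$, and $K$ is large. "With high probability" (w.h.p.) means with probability at least $1-K^{-c}$.

A linear change of coordinates preserves $\hat R$, $h^*$, $d$ and $\mathcal I$. We may therefore assume that $\Sigma+\Gamma=I$ with $\Sigma$ diagonal. Then $\|v\|_\Sigma\le\|v\|$. Put
$$A=\Gamma+\Sigma/s=I-S_*,\qquad\kappa_0=1/(2+2\kappa),\qquad\rho=\rho_A.$$
The classes are i.i.d., each pair $(a_{y_i},x_i)$ follows channel $A$, and $\mathcal I(A)=\mathcal I$. Also $I/s\preceq A\preceq(1-\kappa_0)I$.

The hypothesis $\mathcal I\le(1-\epsilon)L$ and Gaussian concentration give
$$n/s\le\operatorname{tr}A\le2L,\qquad\text{and}\qquad\max_k|a_k|^2\le CL\ \text{ w.h.p.}\tag{5}$$
Each pair $(\mu_{y_i},x_i)$ follows channel $\Gamma$, and $\mathcal I(\Gamma)\le\mathcal I$. Thus (4) also applies to mixtures of the true class distributions.

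### B.1. Proof of Proposition 3.2

Let $Z(x)=\frac1K\sum_k\rho(a_k,x)$, so that $p_k=\rho(a_k,\cdot)/(KZ)$. Then
$$\hat R(h^*)=L+\frac1m\sum_i\log Z(x_i)-\frac1m\sum_i\log\rho(a_{y_i},x_i).$$
The last average has mean $\mathcal I$. Its variance is at most $2L/K$, because the classes are independent.

Let $Z'$ be the average of $\rho(a_k,x_i)$ over $k\ne y_i$. Then
$$\log_+Z(x_i)\le|Z'-1|+\log\big(1+\rho(a_{y_i},x_i)/K\big).$$
The input $x_i\sim\gamma$ is independent of the other classes, so (4) bounds the expectation of the first term. For the second, use $\log(1+z)\le z^t/t$ and (3) with $t=\epsilon/16$. We obtain
$$\mathbb E\log_+Z(x_i)\le K^{-c}.\tag{6}$$
Markov's and Chebyshev's inequalities finish the proof. ∎

### B.2. Proof of Proposition 3.3

Choose a constant $\theta_0>1$ such that, for $\theta\in[1,\theta_0]$, we have $\theta^2A\preceq(1-\kappa_0/2)I$ and
$$\mathcal I_\theta:=\mathcal I(\theta^2A)\le\mathcal I+C(\theta-1)L\le(1-7\epsilon/8)L.\tag{7}$$
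This is possible because the derivative of $\mathcal I_\theta$ is at most $C\operatorname{tr}A$. Steps 1–3 hold for each fixed $\theta\in[1,\theta_0]$, with constants independent of $\theta$.

Let $\rho_\theta(a,x)=\rho_{\theta^2A}(\theta a,x)$ and $\nu=\mathcal N(0,A)$. Consider the Markov chain $a\to x\to a'$ in which $a\sim\nu$, $x\sim\mathcal N(\theta a,I-\theta^2A)$, and $a'$ is drawn from the posterior of channel $A$ given $x$. Then $x\sim\gamma$ and $a'\sim\nu$.

**Step 1: a nearly invariant set of typical means.** We construct $\mathcal G\subset\mathbb R^n$ such that
$$\nu(\mathcal G^c)\le K^{-c},\qquad\mathbb P\big(\rho_\theta(a,x)>T\text{ or }a'\notin\mathcal G\ \big|\ a\big)\le K^{-c}\quad\text{for all }a\in\mathcal G.\tag{8}$$

Let $Pf(a)=\mathbb E[f(a')\mid a]$ and $q=1+1/(1-\kappa_0)$. Write $q=2+4\beta$ with $\beta>0$. By (T3) for the step $x\to a'$ and Jensen's inequality for the step $a\to x$, we have $\|Pf\|_{L^q(\nu)}\le\|f\|_{L^2(\nu)}$.

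Put $r_0=K^{-\epsilon^2/512}$ and $r_{j+1}=r_j^{1+\beta}$, and define
$$D_0=\{a:\mathbb P(\rho_\theta>T\mid a)>r_0\},\qquad D_{j+1}=\{a:P\mathbf 1_{D_j}(a)>r_j^{\beta/q}\}.$$
Lemma A.2 gives $\nu(D_0)\le r_0$. Inductively, $\nu(D_{j+1})\le r_j^{-\beta}r_j^{q/2}=r_{j+1}$. Let $\mathcal G$ be the complement of $\bigcup_jD_j$. The two probabilities in (8) are at most $\sum_jr_j$ and $r_0+\sum_jr_j^{\beta/q}$, which proves (8).

Let $G=\{k:a_k\in\mathcal G\}$. Then $|G|\ge(1-K^{-c})K$ w.h.p.

**Step 2: a fractional assignment.** Put $\delta=T/K=K^{-3\epsilon/4}$ and
$$\omega_{ki}=\frac{\rho_\theta(a_k,x_i)}K\,\mathbf 1\{\rho_\theta(a_k,x_i)\le T,\ k\in G,\ y_i\in G,\ y_i\ne k\}\in[0,\delta].$$
Call $i$ *heavy* if $\sum_k\omega_{ki}>1+\delta^{1/3}$. Given the data of class $y_i$, these summands are independent, with total mean at most $1$ and total variance at most $\delta$. By (T2), $i$ is heavy with probability at most $2\exp(-c\delta^{-1/3})$. So w.h.p. at most $mK^{-10}$ indices are heavy. Define
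$$\pi_{ki}=\omega_{ki}\mathbf 1\{i\text{ is not heavy}\}/(1+\delta^{1/3}),\qquad\pi_i=\sum_k\pi_{ki}\le1.$$
We claim that there is a constant $c_0>0$ such that w.h.p.
$$\Big|\frac1s\sum_i\pi_{ki}\tilde x_i-(1,\theta a_k)\Big|\le K^{-c_0}\qquad\text{for all }k\in G.\tag{9}$$

Condition on $a_k\in\mathcal G$ with $|a_k|^2\le CL$. The vectors $U_l=\frac1s\sum_{i:y_i=l}\omega_{ki}\tilde x_i$, for $l\ne k$, are independent. A change of measure gives
$$\mathbb E\sum_{l\ne k}U_l=(1-1/K)\,\mathbb E\big[\tilde x\,\mathbf 1\{\rho_\theta\le T,\ a'\in\mathcal G\}\ \big|\ a=a_k\big].$$
For each unit vector $e$, we have $\mathbb E[\langle e,\tilde x\rangle^2\mid a=a_k]\le CL$. By (8) and Cauchy–Schwarz, the displayed vector is within $K^{-c}$ of $(1,\theta a_k)$.

Let $X_l$ be the matrix with rows $\tilde x_i$, $y_i=l$. By (5) and the usual bound on Gaussian matrices,
$$\mathbb P\big(\|X_l\|/\sqrt s>C\sqrt L+u\big)\le2e^{-cu^2}.$$
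Replace $U_l$ by $0$ when $\|X_l\|^2>C'sL$, for a large constant $C'$. W.h.p. no replacement occurs for any $l$. The replacement changes $\mathbb E\sum_lU_l$ by at most $K^{-2}$, since $|U_l|\le\|X_l\|/\sqrt s$. After it,
$$|U_l|^2\le\frac{CL}s\sum_{i:y_i=l}\omega_{ki}^2 .$$
Because $\omega_{ki}\le\delta$ and $\mathbb E\omega_{ki}\le1/K$, we get $|U_l|\le C\delta\sqrt L$ and $\sum_l\mathbb E|U_l|^2\le C\delta L$. By (T2), the sum deviates from its mean by more than $\delta^{1/3}$ with probability at most $2\exp(-c\delta^{-1/3}/L)$. This permits a union bound over $k$.

Deleting the heavy indices changes each sum by at most $\frac1s(\sum_l\|X_l\|^2)^{1/2}(mK^{-10})^{1/2}\le C\sqrt L\,K^{-4}$. Dividing by $1+\delta^{1/3}$ changes it by at most $C\sqrt L\,\delta^{1/3}$. This proves (9).

**Step 3: the entropy of the assignment.** Write
$$\frac1m\sum_{k,i}\omega_{ki}\log\frac1{\omega_{ki}}=\frac1{K^2}\sum_{k\ne l}Y_{kl},\qquad Y_{kl}=\frac Ks\sum_{i:y_i=l}\omega_{ki}\log\frac1{\omega_{ki}}\in[0,K\delta L].$$
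The same change of measure, together with (8), Lemma A.2 and Cauchy–Schwarz, gives
$$\mathbb EY_{kl}=\mathbb E\big[(L-\log\rho_\theta)\mathbf 1\{\rho_\theta\le T,\ a,a'\in\mathcal G\}\big]=L-\mathcal I_\theta+O(K^{-c}).$$
In particular, $\mathbb EY_{kl}^2\le2K\delta L^2$. Terms with disjoint pairs of indices are independent, so the average has variance at most $C\delta L^2$. The heavy indices contribute at most $K^{-9}$. Hence w.h.p.
$$\frac1m\sum_{k,i}\pi_{ki}\log\frac1{\pi_{ki}}\ge L-\mathcal I_\theta-K^{-c},\qquad\frac1m\sum_i\pi_i\ge1-K^{-c}.\tag{10}$$
The second inequality follows from the first coordinate of (9).

**Step 4: the lower bound.** Given the centers, the inputs are independent. By (4), their average law is w.h.p. within $K^{-c}$ of $\gamma$ in total variation. Since $n/m\le2L/K$, (T1) and (2) show that w.h.p.
$$\frac1m\sum_{i:y_i\in G}|v(x_i)|\ge\|v\|/9\qquad\text{for every affine }v.\tag{11}$$

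Now take any $h$. Subtract a common affine function so that $\sum_{k\in G}h_k=0$. Put
$$F=\log\sum_{k\in G}e^{h_k},\quad\bar F=\frac1m\sum_{i:y_i\in G}F(x_i),\quad H=\frac1K\sum_{k\in G}h_k(a_k),\quad N=\frac1K\sum_{k\in G}\|h_k\|.$$
Discarding the classes outside $G$ and their examples can only decrease the total loss, so $\hat R(h)\ge\bar F-H$. Our normalization gives
$$F\ge\max_{k\in G}h_k\ge\frac1{2K}\sum_{k\in G}|h_k|\ge0.$$
By (11), $N\le18\bar F$.

The Gibbs variational inequality, $F\ge0$, and $\pi_i\log\pi_i\ge\pi_i-1$ give
$$F(x_i)\ge\pi_iF(x_i)\ge\sum_k\pi_{ki}h_k(x_i)+\sum_k\pi_{ki}\log\frac1{\pi_{ki}}-(1-\pi_i).$$
Sum over the indices with $y_i\in G$, which carry all of $\pi$. Since $\sum_{k\in G}b_k=0$, we have $\frac1K\sum_{k\in G}h_k(\theta a_k)=\theta H$. Thus (9) and (10) yield
$$\bar F\ge\theta H-18K^{-c_0}\bar F+L-\mathcal I_\theta-K^{-c}.$$
Choose the deterministic value $\theta=1+18K^{-c_0}$. The inequality becomes $\theta(\bar F-H)\ge L-\mathcal I_\theta-K^{-c}$. With (7), this gives $\hat R(h)\ge L-\mathcal I-K^{-c}$. None of the events used depends on $h$. ∎

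### B.3. Proof of Proposition 3.4

We first prove an anti-concentration lemma.

**Lemma B.1.** *Let a probability measure have a smooth positive density $f$ with respect to $\gamma$, where $|\nabla\log f|\le\Lambda$ and $\Lambda\ge1$. Under this measure, every affine $v$ satisfies $\mathbb E\min\{1,v^2\}\ge c\Lambda^{-4}\min\{1,\|v\|^2\}$.*

*Proof.* We may assume $w\ne0$. The variable $z=\langle w,x\rangle/|w|$ has density $f_1$ with respect to $\mathcal N(0,1)$, with $|(\log f_1)'|\le\Lambda$. Integration by parts gives $\mathbb Ez^2\le1+\Lambda\sqrt{\mathbb Ez^2}$, so $\mathbb Ez^2\le4\Lambda^2$. Moving a distance at most $1/\Lambda$ in the direction of the origin decreases the Lebesgue density of $z$ by a factor at most $e^{3/2}$. That density is therefore at most $5\Lambda$.

If $|b|\ge8\Lambda|w|$, then $|v|\ge|b|/2\ge\|v\|/3$ with probability at least $3/4$. Otherwise $\|v\|\le9\Lambda|w|$, and $|v|\ge|w|/(20\Lambda)\ge\|v\|/(180\Lambda^2)$ with probability at least $1/2$. ∎

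Let $u=h-h^*$. Let $J$ be a uniformly random set of $M=\lceil K^{1-\epsilon/2}\rceil$ classes, independent of the data. Put $Z_J=\frac1M\sum_{k\in J}\rho(a_k,\cdot)$. For $k\in J$, let $p_k^J=p_k/\sum_{l\in J}p_l$, and define
$$\mathcal E_J(u,x)=\sum_{k,l\in J}p^J_k(x)p^J_l(x)\min\{1,(u_k-u_l)(x)^2\}\in[0,1].$$

**Step 1: restriction to $J$.** We have $\sum_{l\in J}p_l=(M/K)Z_J/Z$. Let $\xi_1$ be the fraction of pairs $(J,i)$ for which this sum, evaluated at $x_i$, is below $M/(2K)$. For such a pair, either $y_i\in J$, or $Z(x_i)>3/2$, or $y_i\notin J$ and $Z_J(x_i)<3/4$. By (4) and (6), $\mathbb E\xi_1\le K^{-c}$.

Two distinct classes both lie in $J$ with probability at most $(M/K)^2$. Hence, for all $u$,
$$\mathbb E_J\frac1m\sum_i\mathcal E_J(u,x_i)\le4\mathcal E(u)+\xi_1.\tag{12}$$

**Step 2: uniform convergence.** Fix $J$ and let
$$\xi_2(J)=\sup_u\Big|\frac1m\sum_i\mathcal E_J(u,x_i)-\int\mathcal E_J(u,x)\,d\gamma\Big|.$$
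Averaging only over the examples with $y_i\notin J$ changes the empirical mean by at most $2M/K$. Condition on $(a_k)_{k\in J}$, which fixes $p^J$, and on $(\mu_k)_{k\notin J}$. The remaining inputs are then independent. By (4), their average law is within expected total variation $K^{-c}$ of $\gamma$.

Attach to each remaining $x_i$ two independent labels $k_i,l_i\sim p^J(x_i)$. The functions $(x,k,l)\mapsto u_k(x)-u_l(x)$ form a vector space of dimension at most $M(n+1)$. Apply (T1) to the triples $(x_i,k_i,l_i)$, and average out the labels by Jensen's inequality. By (5), the resulting error is at most $C\sqrt{Mn/m}\le C\sqrt{LM/K}$. Hence $\mathbb E\xi_2(J)\le K^{-c}$.

**Step 3: from local to global agreement.** On the event (5), $|\nabla h^*_k|\le|a_k|/\kappa_0\le\Lambda/4$ with $\Lambda=C\sqrt L$. Thus $|\nabla\log(p_k^Jp_l^J)|\le\Lambda$.

The Gaussian kernel is positive semidefinite, so there are unit vectors $\phi_k$ with $\langle\phi_k,\phi_l\rangle=e^{-\|u_k-u_l\|^2}$. They satisfy
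$$\min\{1,\|u_k-u_l\|^2\}\le|\phi_k-\phi_l|^2\le2\min\{1,\|u_k-u_l\|^2\}.$$
Let $\phi(x)=\sum_{k\in J}p_k^J(x)\phi_k$ and
$$V(x)=\sum_{k\in J}p_k^J|\phi_k-\phi(x)|^2=\tfrac12\sum_{k,l\in J}p_k^Jp_l^J|\phi_k-\phi_l|^2.$$
Apply Lemma B.1 to each pair, with $f\propto p_k^Jp_l^J$. This gives $\int V\,d\gamma\le CL^2\int\mathcal E_J(u,x)\,d\gamma$.

The Jacobian of $\phi$ is $\sum_kp_k^J(\phi_k-\phi)(\nabla h_k^*)^\top$, whose squared Frobenius norm is at most $\Lambda^2V$. With $\bar\phi=\int\phi\,d\gamma$, the Poincaré inequality gives
$$\int\sum_{k\in J}p_k^J|\phi_k-\bar\phi|^2d\gamma=\int\big(V+|\phi-\bar\phi|^2\big)d\gamma\le(1+\Lambda^2)\int V\,d\gamma.$$
Since $\int p_k^JZ_J\,d\gamma=1/M$, the left side differs from $\frac1M\sum_{k\in J}|\phi_k-\bar\phi|^2$ by at most $4\xi_3(J)$, where $\xi_3(J)=\int|Z_J-1|\,d\gamma$. Therefore
$$\frac1{M^2}\sum_{k,l\in J}\min\{1,\|u_k-u_l\|^2\}\le CL^3\int\mathcal E_J(u,x)\,d\gamma+8\xi_3(J).$$

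The average of the left side over $J$ is at least $d(h,h^*)/2$. Combining this with (12), we obtain
$$d(h,h^*)\le CL^3\Big(\mathcal E(u)+\xi_1+\mathbb E_J[\xi_2(J)+\xi_3(J)]\Big).$$
The error terms do not depend on $h$ and have expectation at most $K^{-c}$. Markov's inequality finishes the proof. ∎

## Appendix C. Proofs of Section 3.1

### C.1. Proof of Theorem 3.1

We keep the coordinates of Appendix B.

(a) Propositions 3.2 and 3.3 give the statement about the risks. Lemma A.1 then gives $\mathcal E(h-h^*)\le28(\hat R(h)-\hat R^*)+K^{-c}$. Proposition 3.4 yields (1) for $h^*$.

Apply (T5) with $u=L$. By (5), the covariance $S$ used by $h_{Gen}$ lies w.h.p. between $(1-\chi)S_*$ and $(1+\chi)S_*$, with $\chi\le C\sqrt{L/K}$. For naïve Bayes, we take diagonal parts in the original coordinates, where $\Sigma$ is diagonal. The change of coordinates preserves these inequalities. Since $S_*\succeq\kappa_0I$,
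$$\|h_{Gen,k}-h_k^*\|\le C\chi(|a_k|+|a_k|^2)\le K^{-1/3}.$$
The triangle inequality gives (1).

(b) Given the data of class $y_i$, each $\rho(a_l,x_i)$ with $l\ne y_i$ has mean $1$. Jensen's inequality and (3), with $t=\epsilon/4$, give
$$\mathbb E\hat R(h^*)\le\mathbb E\log(1+K/\rho)\le t^{-1}K^te^{-(t-t^2)\mathcal I}\le\tfrac4\epsilon K^{-\epsilon^2/8}.$$
Also $\hat R(2h^*)\le2\hat R(h^*)$, because $\sum_lz_l^2\le(\sum_lz_l)^2$ for positive $z_l$.

Finally, $\|h_k^*-h_l^*\|_\Sigma\ge|a_k-a_l|$, and $\operatorname{tr}A\ge2\kappa_0\mathcal I\ge2\kappa_0L$. Gaussian concentration gives $\mathbb P(|a_k-a_l|<1)\le K^{-c}$ for $k\ne l$. Hence w.h.p. both $h^*$ and $2h^*$ have risk at most $K^{-c}$, and $d(h^*,2h^*)\ge1/2$. ∎

### C.2. Proof of Theorem 3.2

Constants now depend only on $\Delta$. We may assume that $\Sigma=I$ and that $K$ is large. Note that $n/m\le1/K$. Let $Q(x)=\frac1K\sum_le^{h_l^*(x)}$.

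**Step 1: a good event.** With probability at least $1-C/K$:

1. $\max_k|a_k|\le C$;
2. $\frac1m\sum_iv(x_i)^2\le C\|v\|^2$ for every affine $v$;
3. for every affine $v$, at least $m/3$ inputs satisfy $|v(x_i)|\ge c\|v\|$;
4. $\frac1m\sum_iQ(x_i)\le C$;
5. $\|\hat\Sigma-S_*\|\le1/4$.

Items 1, 2 and 5 follow from Gaussian concentration and (T5), using $s\ge n+L$. Item 3 follows from (2), applied around each center, together with (T1) and the bounded differences inequality. For item 4, condition on sample means that satisfy item 1. Each $Q(x_i)$ then has bounded second moment and the classes are independent, so Chebyshev's inequality applies.

**Step 2: the gradient.** Let
$$g_k=\frac Km\sum_ip_k(x_i)\tilde x_i-\tilde a_k.$$
Condition again on sample means satisfying item 1. By Lemma 3.1, $\mathbb Eg_k=0$. The residuals are an orthogonal projection of a standard Gaussian vector. With respect to that vector, the Jacobian of $g_k$ has squared Frobenius norm at most
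$$\Upsilon=\frac C{m^2}\sum_i(Kp_k(x_i))^2\big(n+|\tilde x_i|^2\big).$$
By Jensen's inequality, $Kp_k\le\exp(h_k^*-\frac1K\sum_lh_l^*)$, which has bounded moments of each order. Thus $\mathbb E\Upsilon^2\le C(n/m)^2$.

The Poincaré inequality gives $\mathbb E|g_k|^2\le\mathbb E\Upsilon\le Cn/m$. It also gives
$$\operatorname{Var}|g_k|^2\le4\big(\mathbb E|g_k|^4\,\mathbb E\Upsilon^2\big)^{1/2},$$
whence $\mathbb E|g_k|^4\le C/K^2$. So $\max_k|g_k|$ is below any prescribed positive constant with probability at least $1-C/K$.

**Step 3: growth of the loss.** Let $\psi(z)=\sqrt{1+z^2}-1$. This function is convex, and it satisfies $e^z-1-z\ge c\psi(z)$ and $\psi(z-z')\le2\psi(z)+2\psi(z')$. Take $u$ with $\sum_ku_k=0$, and let $f=\log\sum_kp_ke^{u_k}$. Then
$$f-\sum_kp_ku_k=\sum_kp_k\big(e^{u_k-f}-1-(u_k-f)\big)\ge c\sum_{k,l}p_kp_l\,\psi(u_k-u_l).$$

Fix $k,l$. By items 1, 2 and 4 and Markov's inequality, all but $m/12$ inputs satisfy $K^2p_kp_l\ge c$. By item 3, at least $m/4$ of these also satisfy $|u_k-u_l|\ge c\|u_k-u_l\|$. Average over the inputs, and then apply Jensen's inequality in $l$. For a constant $c_1>0$, this gives
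$$\hat R(h^*+u)-\hat R(h^*)\ge\frac1K\sum_k\Big(c_1\psi(\|u_k\|)-|g_k|\,\|u_k\|\Big).$$
By Step 2, we may assume $\max_k|g_k|\le c_1/2$. Since $yz\le\psi(z)+y^2$ for $|y|\le1$, the right side is at least
$$\frac1K\sum_k\Big(\frac{c_1}2\psi(\|u_k\|)-\frac2{c_1}|g_k|^2\Big).$$
Hence a minimizer exists, and every minimizer satisfies $d(h_{Dis},h^*)\le\frac CK\sum_k|g_k|^2$.

On the good event, we also have $d(h_{Gen},h^*)\le C\|\hat\Sigma-S_*\|^2$, and $\mathbb E\|\hat\Sigma-S_*\|^2\le Cn/m$ by (T5). Markov's inequality now gives $d(h_{Dis},h_{Gen})\le Cn/(\delta m)$ with probability at least $1-\delta-C/K$.

**Step 4: the error of the generative classifier.** Condition on $\hat\Sigma$ satisfying item 5. For $k\ne l$, the slope of $h_{Gen,k}-h_{Gen,l}$ is Gaussian with covariance at least $I/s$. By Anderson's inequality, its squared distance from $\mu_k-\mu_l$ is at least $n/(3s)$ with probability at least $1/2$. These events are independent for disjoint pairs. Chebyshev's inequality therefore gives $d(h_{Gen},h_{Bayes})\ge cn/s$ with probability at least $1-C/K$. Since $m=Ks$, the first claim follows. The second follows from the triangle inequality for $\sqrt d$. ∎

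### C.3. Proof of Proposition 3.1

Let $P_a$ be the product distribution with mean $a$, so that $p_{NB}(k|x)\propto P_{a_k}(x)$. On the training inputs, this posterior is a limit of smoothed ones, which have affine scores. By Lemma A.1, we may take $\eta$ to be its training loss minus $\hat R^*$.

Let $O_a$ be the set of binary $s\times n$ matrices with column means $a$. Given $a_k=a$, the data matrix of class $k$ is uniform on $O_a$. For each $a$, retain as many classes as possible subject to each matrix in $O_a$ being retained equally often. Let $G$ be the set of retained classes, and let $\zeta=1-|G|/K$.

If $K_a$ classes have mean $a$, the largest deviation among the corresponding multinomial counts has expectation at most $\sqrt{K_a}$. So at most $|O_a|\sqrt{K_a}$ of these classes are discarded on average. Hence $\mathbb E\zeta\le2^{ns}/\sqrt K$.

Put $W=\sum_kP_{a_k}$ and $W_G=\sum_{k\in G}P_{a_k}$. Among the retained examples, each $x$ occurs exactly $sW_G(x)$ times. The empirical loss of the problem restricted to $G$ therefore equals the population loss of the mixture $(P_{a_k})_{k\in G}$. Naïve Bayes restricted to $G$ minimizes this loss, and its total loss divided by $m$ is at most $\hat R^*$.

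Restoring the discarded classes increases its loss on the retained examples by
$$\frac1K\sum_xW_G\log\frac W{W_G}\le\frac1K\sum_x(W-W_G)=\zeta.$$
Each discarded example has loss at most $L+n\log s$, since $P_{a_{y_i}}(x_i)\ge s^{-n}$. Thus $\eta\le\zeta(1+L+n\log s)$. ∎

## Appendix D. Proof of Theorem 4.1

Write $x_i=(\xi_i,\sigma z_i)$, where the $z_i$ are standard Gaussian in dimension $n'=n-n_0$. Note that $s\to\infty$ and $s=o(n)$. We first prove two lemmas.

**Lemma D.1.** *If $t<1$, then with probability tending to one there are linear functions $f_k$ such that $f_{y_i}(z_i)>f_k(z_i)$ for all $i$ and all $k\ne y_i$.*

*Proof.* Fix a class $k$ and $t'\in(t,1)$, and put $b=\sqrt{2L/t'}$. Let $w_0$ be the shortest vector with $\langle w_0,z_i\rangle=1$ on class $k$. Then $|w_0|^2$ is distributed as $s/\chi^2_{n'-s+1}$. So $|w_0|\le1/b$ with probability at least $1-e^{-cn}$.

For the other examples, let $g_i=\langle w_0,z_i\rangle/|w_0|$, and let $z_i^\perp$ be the component of $z_i$ orthogonal to the span of class $k$. Given class $k$, these are independent standard Gaussians. It suffices to find $w_1$ in that orthogonal complement with $\langle w_1,z_i^\perp\rangle<b-g_i$ for all such $i$. Indeed, $f_k=\langle w_0+|w_0|w_1,\cdot\rangle$ is then equal to $1$ on class $k$ and smaller on the other examples.

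If no such $w_1$ exists, linear programming duality gives $\sum_i\alpha_iz_i^\perp=0$ for some $\alpha$ in
$$\mathcal A=\{\alpha\ge0:\ |\alpha|=1,\ \langle\alpha,g-b\mathbf 1\rangle\ge0\}.$$
Choose $r>0$ with $r^2/(1+r^2)=t'$. The Gaussian width of $\mathcal A$ is at most
$$w(g)=\mathbb E_{g'}\big|(g'+r(g-b\mathbf 1))_+\big|,$$
where $g'$ is an independent standard Gaussian vector. This function is $r$-Lipschitz, and
$$(\mathbb Ew)^2\le m(1+r^2)\exp\Big(-\frac{r^2b^2}{2(1+r^2)}\Big)=(1+r^2)s=o(n).$$
Thus $w(g)\le\sqrt n/2$ with probability at least $1-e^{-cn}$. By (T4) with $N=n'-s$, the total failure probability for class $k$ is at most $Ce^{-cn}$. Since $n/L\to\infty$, a union bound finishes the proof. ∎

**Lemma D.2.** *Fix the centers and data $(\xi_i,z_i)$ for which the conclusion of Lemma D.1 holds. Then $\sup_{\lambda>0}|\operatorname{Err}(h_\lambda)-1/2|\to0$ as $\sigma\to\infty$.*

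*Proof.* Constants here may depend on the fixed data, but not on $\sigma$ or $\lambda$. Write $h_{\lambda,k}=\langle v_k,\xi\rangle+\langle w_k,z\rangle+b_k$, and let $V,W$ be the stacked coefficient vectors. Put $\lambda'=\lambda/\sigma^2$, $q_{ki}=p_{h_\lambda}(k|x_i)$ and $\alpha_{ki}=(\mathbf 1\{y_i=k\}-q_{ki})/m$. Stationarity reads
$$\lambda v_k=\sum_i\alpha_{ki}\xi_i,\qquad\lambda'w_k=\sum_i\alpha_{ki}z_i,\qquad\sum_i\alpha_{ki}=0.\tag{13}$$

Let $\zeta=\frac1m\sum_i\sum_{k\ne y_i}q_{ki}>0$. By (13), both $\lambda|V|$ and $\lambda'|W|$ are at most $C\zeta$. Pairing the middle equation with the $f_k$ gives $\lambda'|W|\ge c\zeta$. Thus $|V|\le C|W|/\sigma^2$.

We claim that for $k\ne l$, the ratio $|w_k-w_l|/|W|$ stays bounded away from zero as $\sigma\to\infty$, uniformly in $\lambda$. Suppose instead that it tends to zero along a sequence. After passing to a subsequence, there are two cases.

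*Case 1: $|W|$ is bounded.* Then $w_k-w_l\to0$ and $V\to0$. The identity $\sum_iq_{ki}=\sum_iq_{li}$ forces $b_k-b_l\to0$, so $q_{ki}-q_{li}\to0$. By (13), $\lambda'(w_k-w_l)\to(\bar z_k-\bar z_l)/K$, where bars denote class means. This limit is nonzero by separability, while $\lambda'|W|\le C$. This is a contradiction.

*Case 2: $|W|\to\infty$.* Let $M_{ki}=\log(q_{y_ii}/q_{ki})\le\log(1/q_{ki})$ be the margins. Pair (13) with $h_\lambda$ and apply Jensen's inequality:
$$c\zeta|W|\le\lambda|V|^2+\lambda'|W|^2=\frac1m\sum_i\sum_{k\ne y_i}q_{ki}M_{ki}\le\zeta\log\frac K\zeta.$$
So $\zeta\le Ke^{-c|W|}$, and $M_{ki}\ge c|W|-C$ whenever $k\ne y_i$. Average $M_{li}$ over class $k$ and $M_{ki}$ over class $l$, and add the results:
$$\langle w_k-w_l,\bar z_k-\bar z_l\rangle+\langle v_k-v_l,\bar\xi_k-\bar\xi_l\rangle\ge2c|W|-2C.$$
The left side is $o(|W|)$, which is again a contradiction.

It follows that $|v_k-v_l|/|w_k-w_l|\to0$ uniformly in $\lambda$. Under classes $k$ and $l$, the test score $h_{\lambda,k}-h_{\lambda,l}$ is Gaussian with a common variance of at least $|w_k-w_l|^2$. The two means differ by at most $C|v_k-v_l|$. The two error probabilities therefore sum to $1+o(1)$. ∎

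**Item 2.** By Lemma D.2 and dominated convergence, we can choose $\sigma_K$ so that, for all $\sigma\ge\sigma_K$ and all $2\le s\le n$,
$$\mathbb E\Big[\mathbf 1\{\text{the }f_k\text{ exist}\}\sup_\lambda|\operatorname{Err}(h_\lambda)-1/2|\Big]\le1/K.$$
Lemma D.1 then gives the claim.

**Item 1.** The rules $h_{NB}$ and $h^*$ are unaffected by rescaling the features, so we analyze both with $\sigma=1$. Write $a_k=\mu_k+e_k$, and let $x=\mu_1+z$ be a test input. Put
$$\mu=\mu_1-\mu_2,\qquad e=e_1-e_2,\qquad z'=z-(e_1+e_2)/2.$$
These are independent centered Gaussians with covariances $2\Gamma$, $2\Sigma/s$ and $(1+\frac1{2s})\Sigma$. They are also independent of $S$. We have
$$h_1^S(x)-h_2^S(x)=(\mu+e)^\top S^{-1}(\mu/2+z').$$
For naïve Bayes, $\|S-I\|\to0$ in probability by (T5), and we set $\alpha=1$. For $h^*$, we have $S=(1+o(1))\Sigma$, and we set $\alpha=1/(1-\varrho^2)$. In both cases:

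- $\frac12\mu^\top S^{-1}\mu=(1+o_P(1))\,\alpha\tau^2n_0=(1+o_P(1))\,2\alpha\tau^2\sqrt L$;
- $e^\top S^{-1}\mu$ and $\mu^\top S^{-1}z'$ are $O_P(\sqrt{n_0})=o_P(\sqrt L)$;
- given $e$ and $S$, the term $e^\top S^{-1}z'$ is centered Gaussian with variance $(1+o_P(1))\,2n/s=(1+o_P(1))\,4L/t$.

Hence the score divided by $\sqrt L$ converges in law to $\mathcal N(2\alpha\tau^2,4/t)$. The expected error converges to $\Phi(-\alpha\tau^2\sqrt t)$. This proves item 1, and it gives the limit in item 3 for $h^*$.

**Item 3.** Assumption 3.1 holds with $\kappa=\tau^2/(1-\varrho)$, and $\mathcal I=O(\sqrt L)+(1+o(1))L/t$. So Theorem 3.1(a) applies when $t>1$.

In the original coordinates, $\Sigma\succeq(1-\varrho)I$. By (5), the squared norms of the weights of $h^*$ are therefore at most $CL$. For $\lambda\le K^{-2}$, it follows that $\hat R(h_\lambda)\le\hat R(h^*)+CL/K$. Theorem 3.1(a) gives $d(h_\lambda,h^*)\to0$ in probability.

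Take a random pair $(k,l)$, and let $v$ be the difference between the corresponding log-odds of $h_\lambda$ and $h^*$. Then $\|v\|_\Sigma=o_P(1)$. At a test input from class $k$,
$$|v(x)|\le\|v\|_\Sigma\big(1+|\Sigma^{-1/2}\mu_k|+O_P(1)\big)=o_P(\sqrt L).$$
The normalized score of $h_\lambda$ therefore has the same limit law as that of $h^*$. ∎
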